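\documentclass{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\wind}{wind}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\epsilon}

\title{Sharp convergence rates for the geometric approximation of the limit set of banded Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $b$ be a Laurent polynomial with lowest power $z^{-r}$ and highest power $z^s$, where $r,s\ge1$, and put $p=r+s$. The eigenvalues of the Toeplitz matrices with symbol $b$ cluster on $\Lambda(b)=\bigcap_{\rho>0}\spec T(b_\rho)$, where $b_\rho(z)=b(\rho z)$. Bucht and Christiansen approximate this set by sampling the radius $\rho$ with granularity $\Delta_\rho$ and replacing each spectrum by a polygon of angular granularity $\Delta_v$. Their convergence theorem gives no rate. We prove that the Hausdorff error is $O((\Delta_\rho+\Delta_v^2)^{1/\kappa})$, with a constant depending on $b$ and an explicit $\kappa\le\max\{1,p-2\}$. For generic complex coefficients $\kappa=1$, which is the rate they predicted. For every $p\ge4$, however, there are symbols for which the exponent $1/(p-2)$ cannot be improved. We also find the worst-case order of the error when $n$ radii are chosen optimally for the symbol. It is $1/n$ for $p=3$, $(\log n)/n$ for $p=4$, and $n^{-1/(p-3)}$ for $p\ge5$.
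\end{abstract}

\section{Introduction}

Consider the banded Toeplitz matrices $T_n(b)=(b_{j-k})_{j,k=0}^{n-1}$ generated by
\[
b(z)=\sum_{n=-r}^s b_nz^n,\qquad r,s\ge1,\quad b_{-r}b_s\ne0 .
\]
We call $p:=r+s$ the degree of $b$. For a continuous function $a$ on the unit circle $\T$, Gohberg's theorem says that the spectrum of the infinite Toeplitz matrix $T(a)$ consists of $a(\T)$ and the points about which $a$ has nonzero winding number; see \cite{BS}. Order the roots of $b(z)=\lambda$ so that $|z_1(\lambda)|\le\dots\le|z_p(\lambda)|$, and put $b_\rho(z):=b(\rho z)$. By the argument principle,
\begin{equation}\label{gap}
\lambda\notin\spec T(b_\rho)\iff |z_r(\lambda)|<\rho<|z_{r+1}(\lambda)|.
\end{equation}
Schmidt and Spitzer \cite{SS} proved that $\spec T_n(b)$ converges to the \emph{limit set}
\[
\Lambda=\Lambda(b):=\{\lambda:|z_r(\lambda)|=|z_{r+1}(\lambda)|\}=\bigcap_{\rho>0}\spec T(b_\rho).
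\]
This set is compact, has no isolated points, and consists of finitely many disjoint analytic arcs together with their endpoints. Ullman \cite{U} proved that it is connected. These results are presented in \cite[Chapter 11]{BG}.

Bucht and Christiansen \cite{BC} turned the intersection formula into an algorithm. Fix $J=[\rho_l,\rho_h]$, $0<\rho_l<\rho_h$, such that $\Lambda=\bigcap_{\rho\in J}\spec T(b_\rho)$. Such an interval exists by \cite[Proposition 2.1]{BC}. Take partitions $(\rho_j)_{j=0}^n$ of $J$ and $(v_l)$ of $[0,2\pi]$ with granularities (largest steps) $\Delta_\rho$ and $\Delta_v$. Let $b_\rho^D(e^{\ii v})$ be the piecewise linear interpolant of $v\mapsto b(\rho e^{\ii v})$ at the nodes $v_l$. The \emph{approximating polygon} and the \emph{approximating superset} are
\[
\Pi:=\bigcap_{j=0}^n\spec T(b_{\rho_j}^D),\qquad
\Lambda^{sup}:=\bigcap_{j=0}^n\bigl(\spec T(b_{\rho_j}^D)\bigr)_{C_{\rho_j}\Delta_v^2}.
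\]
Here $(X)_\eps$ is the closed $\eps$-neighborhood of $X$, and $C_\rho$ is a fixed bounded family of constants, large enough that each expanded polygon contains $\spec T(b_\rho)$. The main theorem of \cite{BC} and its corollary (Theorem 2.7 and Corollary 2.10) state that both sets tend to $\Lambda$ in the Hausdorff metric $d_H$ as $\Delta_\rho,\Delta_v\to0$.

How fast is this convergence? We prove that for every $b$ and all small $\Delta_v$, both sets lie within Hausdorff distance
\[
C(\Delta_\rho+\Delta_v^2)^{1/\kappa}
\]
of $\Lambda$, where $C$ depends on $b$ but not on the partitions. The number $\kappa$ is defined in \eqref{kappa} through self-tangencies of the curves $b_\rho(\T)$. It equals $1$ for generic complex coefficients and never exceeds $\max\{1,p-2\}$.

One may hope to do better by adapting the radii to the symbol, as the area sweeps of \cite[Section 3]{BC} do. For a nonempty set $R\subset(0,\infty)$ and $\delta\ge0$, put
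\[
\Lambda(R,\delta):=\bigcap_{\rho\in R}\bigl(\spec T(b_\rho)\bigr)_\delta,\qquad
E_n(b):=\inf_{\#R\le n}d_H\bigl(\Lambda(R,0),\Lambda\bigr).
\]
We obtain the following orders for $d_H(\Lambda(R,0),\Lambda)$. Each entry is an upper bound for all symbols of degree $p$ and is attained by some symbol of degree $p$.
\[
\begin{array}{l|ccc}
 & p=3 & p=4 & p\ge5\\ \hline
n\text{ equidistant radii} & n^{-1} & n^{-1/2} & n^{-1/(p-2)}\\
n\text{ optimal radii} & n^{-1} & n^{-1}\log n & n^{-1/(p-3)}
\end{array}
\]

\subsection{Previous work on approximating $\Lambda(b)$}

The algebraic methods of Beam and Warming \cite{BW} and of B\"ottcher, Gasca, Grudsky and Kozak \cite{BGGK} find points of $\Lambda$ by solving $b(\omega z)=b(z)$ for sampled $\omega\in\T$. We will see that the multiple solutions of this equation govern the speed of the geometric method. Recent work treats individual eigenvalues of $T_n(b)$ \cite{dBH} and limit sets of block Toeplitz matrices \cite{KS}. Golinskii and Kupin \cite{GK} use the local behavior of the roots to bound the resolvent of $T(b)$. We know of no proved rate for the geometric method.

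The closest work is \cite[Section 4.2]{BC}. It gives a heuristic argument for an error of order $1/n$ on most of $\Lambda$, and points out that the argument does not apply where $b_\rho(\T)$ is tangent to itself. That observation is our starting point. We do not use the convergence theorems of \cite{BC}, because their proofs rely on the identity $(\bigcap X_\rho)_\eps=\bigcap(X_\rho)_\eps$. Only the inclusion $\subset$ holds in general, and Theorem \ref{lower}(b) shows that for $X_\rho=\spec T(b_\rho)$ the other one can fail by more than any constant factor in $\eps$. The convergence statements are nevertheless true, since they follow from Theorem \ref{main}.

Our central estimate \eqref{loj} is an inequality of \L ojasiewicz type. General semialgebraic geometry \cite{BCR} gives such an inequality with an unspecified exponent, and the task is to find the right one.

\subsection{Outline}

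Section \ref{roots} studies the roots of $b(z)=\lambda$ near $\Lambda$. Section \ref{speed} proves the upper bounds, first for arbitrary partitions and then for well chosen radii. Section \ref{sharp} contains lower bounds and examples, and Section \ref{concl} concludes.

Throughout, $D(\lambda,\eps)$ is an open disc and $d(\lambda):=\dist(\lambda,\Lambda)$. The positive constants $c,C$ may depend on $b$, $J$ and $\sup C_\rho$, and may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$.

\section{The roots near the limit set}\label{roots}

Let $\lambda_0\in\Lambda$. A \emph{contact} at $\lambda_0$ is a pair of distinct roots $\zeta,\omega\zeta$ of $b-\lambda_0$, both of modulus $|z_r(\lambda_0)|$ and of the same multiplicity $m$, such that
\[
f(z):=b(\omega z)-b(z)=\sum_{n\neq0}b_n(\omega^n-1)z^n
\]
is not identically zero. Its \emph{order} is $\nu/m$, where $\nu$ is the multiplicity of $\zeta$ as a zero of $f$. For $m=1$ a contact is a self-intersection of $b_{|\zeta|}(\T)$, and it is tangential if its order exceeds $1$.

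Let $N\le p$ be the number of indices $n\ne0$ with $b_n\ne0$. Then $\nu\le N-1$, since otherwise the terms of $f(\zeta)$ would give a nonzero solution of a homogeneous square Vandermonde system. (This is Haj\'os's lemma.) Let $k_0$ be the maximum of $1$ and the orders of all contacts, and define
\begin{equation}\label{kappa}
\kappa:=\min\bigl\{k_0,\max\{1,p-2\}\bigr\}.
\end{equation}
Thus $1\le\kappa\le N-1$. A contact of order greater than $\kappa$ must have $m=1$ and $\nu=p-1$, and then $p\ge3$ and $\kappa=p-2$. We call such a contact \emph{extremal}. Much of this section is devoted to showing that extremal contacts do not affect the rate.

Fix $\lambda_0\in\Lambda$ and let $t:=|\lambda-\lambda_0|>0$ be small. On $D(\lambda,t)$ the roots form $p$ holomorphic branches $\zeta_1,\dots,\zeta_p$, given by Puiseux series at $\lambda_0$. Let $\zeta_i^0$ be the limit of $\zeta_i$ at $\lambda_0$, let $m_i$ be its multiplicity, and put $\ell_i:=\zeta_i'/\zeta_i$. Then
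\begin{equation}\label{puiseux}
|\zeta_i(\lambda)-\zeta_i^0|\asymp t^{1/m_i},\qquad|\ell_i(\lambda)|\asymp t^{1/m_i-1}.
\end{equation}
Let $q:=\gcd\{n:b_n\ne0\}$, which divides $r$. We have $b(\omega z)\equiv b(z)$ exactly when $\omega^q=1$. Hence the relation ``$\zeta_j/\zeta_i$ is constant'' divides the branches into \emph{classes} of size $q$, and the members of a class have equal moduli.

\begin{lemma}\label{order}
Let $\zeta_i,\zeta_j$ lie in different classes, with $|\zeta_i^0|=|\zeta_j^0|=|z_r(\lambda_0)|$. Put $m:=\max\{m_i,m_j\}$. Then
\[
|\ell_j(\lambda)-\ell_i(\lambda)|\asymp t^{k-1}\,t^{1/m-1},
\]
where either $k=1$, or $\zeta_i^0,\zeta_j^0$ is a contact of order $k>1$.
\end{lemma}

\begin{proof}
If $m_i\ne m_j$, then \eqref{puiseux} gives $k=1$. Otherwise put $\omega:=\zeta_j^0/\zeta_i^0$. For some $\gamma\ge1/m$ we have $|\zeta_j-\omega\zeta_i|\asymp t^\gamma$, and so $|\ell_j-\ell_i|\asymp t^{\gamma-1}$. The case $\gamma=1/m$ gives $k=1$.

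Suppose $\gamma>1/m$. Then $\omega\ne1$, because distinct branches issuing from one root already differ in the term of order $1/m$. On the segment from $\zeta_j$ to $\omega\zeta_i$ we have $b'=(1+o(1))b'(\zeta_j)$. Therefore
\[
|f(\zeta_i)|=|b(\omega\zeta_i)-b(\zeta_j)|\asymp t^{\gamma+1-1/m}.
\]
So $f\not\equiv0$, and we have a contact of order $k=\gamma+1-1/m$.
\end{proof}

To handle extremal contacts we need a lemma on winding numbers. Its proof combines the Sturm chains of Routh--Hurwitz theory \cite{Ba} with the counting of sign changes used by Smillie \cite{Sm} for tridiagonal differential systems. Write $\Theta:=z\,d/dz$.

\begin{lemma}\label{sturm}
Let $L=(\Theta+a_1)\cdots(\Theta+a_j)$, where $j\ge1$ and all $a_l>0$. If the Laurent polynomial $H$ is real on $\T$ and $LH$ has no zero on $\T$, then $\wind LH\ge0$.
\end{lemma}

\begin{proof}
Write $\prod_l(X+\ii a_l)=P_j(X)+\ii\gamma P_{j-1}(X)$, where $\gamma=\sum a_l>0$ and $P_j,P_{j-1}$ are real and monic. By the Hermite--Biehler theorem \cite{Ba}, their zeros are real, simple and strictly interlacing. Euclid's algorithm therefore gives real monic polynomials $P_l$ of degree $l$ with
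\[
XP_l=P_{l+1}+\alpha_lP_l+\beta_lP_{l-1}\quad(0\le l<j),
\]
where $P_{-1}=0$, the $\alpha_l$ are real and $\beta_l>0$. Put $y_l(v):=P_l(d/dv)H(e^{\ii v})$. Then
\begin{equation}\label{chain}
LH=(-\ii)^j(y_j+\ii\gamma y_{j-1}),\qquad y_l'=y_{l+1}+\alpha_ly_l+\beta_ly_{l-1}.
\end{equation}

We may assume that, for $0\le l<j$, the function $y_l$ shares no zero with $y_l'$ or with $y_{l+1}$. Indeed, among real trigonometric polynomials of a fixed large degree, a common zero at a given $v$ imposes two independent linear conditions. So the exceptional $H$ form a null set, and a small perturbation of $H$ does not change $\wind LH$.

Let $w_l:=\wind(y_l+\ii y_{l-1})$. Counting crossings of the real and imaginary axes, respectively, gives
\[
w_{l+1}=\frac12\sum_{y_l(v)=0}\sgn(y_l'y_{l+1})\quad(0\le l<j),\qquad
w_l=-\frac12\sum_{y_l(v)=0}\sgn(y_l'y_{l-1})\quad(1\le l<j).
\]
At a zero of $y_0$ we have $y_0'=y_1$, so $w_1\ge0$. At a zero of $y_l$ with $l\ge1$, \eqref{chain} shows that at least one of $y_{l\pm1}$ has the sign of $y_l'$. Hence $w_{l+1}\ge w_l$, and $\wind LH=w_j\ge0$.
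\end{proof}

\begin{prop}\label{extremal}
Let $\zeta,\omega\zeta$ be an extremal contact at $\lambda_0$. Then $r\ne s$. Suppose $s>r$. Let $N_{in}$ be the number of roots of $b-\lambda_0$ in $|z|<|\zeta|$, counted with multiplicity, and let $\mu_\xi$ be the multiplicity of a root $\xi$ on $|z|=|\zeta|$. Then
\begin{equation}\label{count}
N_{in}+\sum_\xi\lfloor\mu_\xi/2\rfloor\ge r.
\end{equation}
Moreover, $\mu_\xi\le p-4$ whenever $\mu_\xi\ge2$.
\end{prop}

\begin{proof}
Replacing $z$ by $1/z$ if necessary, assume $s\ge r$. After scaling $z$ and subtracting a constant from $b$, we have $\lambda_0=0$ and the contact is $e^{\mp\ii\varphi}$ with $0<\varphi<\pi$. Then
\begin{equation}\label{diff}
b(e^{\ii\varphi}z)-b(e^{-\ii\varphi}z)=2\ii\sum_{n\ne0}b_n\sin(n\varphi)z^n=O((z-1)^{p-1}).
\end{equation}
These are $p-1$ independent linear conditions on $p$ coefficients, so the sum is a nonzero multiple of $\Theta(z^{-r}(z-1)^p)$. After multiplying $b$ by a constant,
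\[
b_n\sin n\varphi=\frac{(-1)^nn}{(r+n)!\,(s-n)!}\qquad(-r\le n\le s).
\]
In particular $\sin n\varphi\ne0$ for $1\le n\le s$, and $b_n$ is real for $n\neq0$. So is $b_0$, because $b(e^{\pm\ii\varphi})=0$. Since $p\ge3$ and the two roots are simple, \eqref{diff} also gives
\begin{equation}\label{tangent}
\Theta b(e^{\ii\varphi})=\Theta b(e^{-\ii\varphi})\ne0.
\end{equation}
If $r=s$, then $b(1/z)=b(z)$, which contradicts \eqref{tangent}. So $s>r$.

Let $L:=\prod_{a=r+1}^s(\Theta+a)$. It multiplies $z^n$ by $(s+n)!/(r+n)!$ for $n\ge-r$, and annihilates $z^n$ for $-s\le n<-r$. Hence $b=LH$ with
\[
H(z):=\frac{r!}{s!}\,b_0+\sum_{0<|n|\le s}\frac{(-1)^nn}{(s+n)!\,(s-n)!\,\sin n\varphi}\,z^n .
\]
The coefficients of $H$ are real and even in $n$, so $H$ is real on $\T$.

By \eqref{chain} and Hermite interpolation, there is a real trigonometric polynomial $H_1$ for which $LH_1$ takes any prescribed nonzero complex values at the points $\xi$. As $\eta\downarrow0$, the zeros of $b+\eta LH_1$ near $\xi$ are $\xi(1+\eta^{1/\mu_\xi}(w+o(1)))$, where $w$ runs through the $\mu_\xi$-th roots of a nonzero number that we are free to choose. Choose it so that exactly $\lfloor\mu_\xi/2\rfloor$ of the $w$ have negative real part and the others have positive real part. For small $\eta$, the argument principle gives
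\[
\wind L(H+\eta H_1)=N_{in}-r+\sum_\xi\lfloor\mu_\xi/2\rfloor .
\]
Now \eqref{count} follows from Lemma \ref{sturm}.

For the last claim, suppose first that all roots lie on $\T$. Since $b$ has real coefficients, $b(1/z)=\pm z^{r-s}b(z)$. Differentiating at $e^{\ii\varphi}$ and using \eqref{tangent}, we get $\sin(s-r)\varphi=0$, which is impossible.

Suppose next that $p\ge5$ and that exactly one root $a$, counted with multiplicity, lies off $\T$. Then $a$ is real and $a\ne0,\pm1$. We can write $b(e^{\ii v})=(e^{\ii v}-a)e^{\ii(\alpha v+\beta)}G(v)$ with $\alpha,\beta$ and $G(v)$ real. By \eqref{diff},
\[
b(e^{\ii(v+\varphi)})/b(e^{\ii(v-\varphi)})=1+O(v^3).
\]
Taking the imaginary part of the logarithmic derivative gives
\[
\frac{1-a^2}{2}\Bigl(|e^{\ii(v+\varphi)}-a|^{-2}-|e^{\ii(v-\varphi)}-a|^{-2}\Bigr)=O(v^2).
\]
This is false, because $|e^{\ii(v+\varphi)}-a|^2-|e^{\ii(v-\varphi)}-a|^2=4a\sin\varphi\sin v$.

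If some $\mu_\xi\ge2$, the first of these two arguments shows that $p\ge5$. The second then shows that at least two roots lie off $\T$. Counting also $e^{\pm\ii\varphi}$, we get $\mu_\xi\le p-4$.
\end{proof}

We can now estimate the gap between the small and the large roots. With the polygons in mind, we allow each branch to be evaluated at a slightly displaced point. Call a set $A$ of $r$ indices \emph{$\delta$-inner} on a disc if, for every $\lambda'$ in the disc, there are $x_1,\dots,x_p$ within distance $\delta$ of $\lambda'$ such that
\[
|\zeta_i(x_i)|<|\zeta_j(x_j)|\qquad\text{for all }i\in A,\ j\notin A.
\]

\begin{prop}\label{key}
For each $\lambda_0\in\Lambda$ there are $\tau,c,C>0$ with the following property. Suppose that $0<t=|\lambda-\lambda_0|<\tau$, $0<\eps\le t/4$, $0\le\delta\le c\eps$, and $A$ is $\delta$-inner on $D(\lambda,\eps)$. Let $i\in A$ and $j\notin A$ lie in different classes, and put $h:=\log|\zeta_j/\zeta_i|$ and $m:=\max\{m_i,m_j\}$. Then
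\begin{equation}\label{key1}
h(\lambda)\ge(c\eps t^{k-1}-C\delta)\,t^{1/m-1},
\end{equation}
where $k=1$ or $\zeta_i^0,\zeta_j^0$ is a contact of order $k$. If $k>\kappa$, then
\begin{equation}\label{key2}
p\ge6\quad\text{and}\quad t\ge c\,\eps^{(p-4)/(p-3)}.
\end{equation}
In all cases,
\begin{equation}\label{key3}
h(\lambda)\ge(c\eps^\kappa-C\delta)\,t^{1/m-1}.
\end{equation}
\end{prop}

\begin{proof}
Take $\tau<1/2$ so small that the punctured disc $D(\lambda_0,2\tau)\setminus\{\lambda_0\}$ contains no critical value of $b$ and the estimates above hold there. We also take $\delta\le\eps$. On $D(\lambda,2\eps)$ the distance to $\lambda_0$ is comparable to $t$.

For small $\tau$, the hypothesis on $A$ implies that $A$ indexes $r$ smallest of the numbers $|\zeta_l^0|$. Thus $|\zeta_i^0|\le|z_r(\lambda_0)|\le|\zeta_j^0|$. If $|\zeta_i^0|<|\zeta_j^0|$, then $h(\lambda)\ge c\ge c\eps t^{1/m-1}$, which gives \eqref{key1} with $k=1$. Otherwise Lemma \ref{order} applies. By \eqref{puiseux} and the hypothesis on $A$, the harmonic function $h+C\delta t^{1/m-1}$ is nonnegative on $D(\lambda,\eps)$. Harnack's gradient inequality gives
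\[
h(\lambda)+C\delta t^{1/m-1}\ge\frac\eps2|\nabla h(\lambda)|=\frac\eps2|\ell_j(\lambda)-\ell_i(\lambda)|,
\]
and \eqref{key1} follows.

Suppose that $k>\kappa$, so that the contact is extremal. We may assume $s>r$, since $z\mapsto1/z$ exchanges $r$ with $s$ and $A$ with its complement. Let $\xi$ be a root of $b-\lambda_0$ of multiplicity $\mu\ge2$ with $|\xi|=|\zeta_i^0|$. The branches issuing from $\xi$ satisfy
\[
\log(\zeta_l(x)/\xi)=w+O(|w|^2),\qquad w^\mu=\gamma_\xi(x-\lambda_0),\quad\gamma_\xi\ne0 .
\]
The points $x$ for which one of these $w$, for any such $\xi$, is purely imaginary lie on finitely many lines through $\lambda_0$. For a fixed $c_1>0$, the disc $D(\lambda,\eps)$ contains a disc $D(\lambda',2c_1\eps)$ that misses these lines. Let $K$ be the closure of $D(\lambda',c_1\eps)$, and require $\delta\le c_1\eps$.

On $K$, each $\re w$ has constant sign and $|\re w|\ge c(\eps/t)t^{1/\mu}$. At least $\lfloor\mu/2\rfloor$ of the signs are negative. The corresponding branches, and the simple branch $\zeta_i$, satisfy on $K$
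\[
\log|\zeta_l/\xi|\le-c\eps t^{1/\mu-1}+Ct^{2/\mu},\qquad\log|\zeta_i/\xi|\ge-Ct\ge-Ct^{2/\mu}.
\]
Suppose that $\eps\ge C_1t^{1+1/\mu_\xi}$ for every such $\xi$, with $C_1$ large. (This is vacuous if there is no such $\xi$.) Then all these branches have $\max_K|\zeta_l|<\min_K|\zeta_i|$, and so do the $N_{in}$ branches with $|\zeta_l^0|<|\zeta_i^0|$. By \eqref{count} there are at least $r$ of them, which contradicts $i\in A$. Hence $\eps<C_1t^{1+1/\mu}$ for some $\mu$ with $2\le\mu\le p-4$. This proves \eqref{key2}.

Finally, $t^{k-1}\ge\eps^{\kappa-1}$ if $k\le\kappa$. If $k>\kappa$, then \eqref{key2} and $(p-2)(p-4)<(p-3)^2$ give $t^{k-1}=t^{p-2}\ge c\eps^{p-3}=c\eps^{\kappa-1}$. So \eqref{key1} implies \eqref{key3}.
\end{proof}

By compactness we can fix a finite set $\mathcal F\subset\Lambda$ and $d_0\in(0,1)$ such that the discs $D(\lambda_0,\tau(\lambda_0))$, $\lambda_0\in\mathcal F$, cover $(\Lambda)_{d_0}$. In the proofs below, Proposition \ref{key} is applied with $\lambda_0\in\mathcal F$, so its constants are uniform.

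\section{Convergence speed}\label{speed}

\subsection{Arbitrary partitions}

We first show that a point off $\Lambda$ is excluded, with a definite margin, by a suitable radius. For $\lambda\notin\Lambda$ put $I(\lambda):=(\log|z_r(\lambda)|,\log|z_{r+1}(\lambda)|)$.

\begin{prop}\label{outer}
If $0<d(\lambda)\le d_0$ and $\log\rho$ lies in the middle third of $I(\lambda)$, then
\begin{equation}\label{margin}
\dist\bigl(\lambda,\spec T(b_\rho)\bigr)\ge c\,d(\lambda)^\kappa .
\end{equation}
Moreover, for each compact set $K\subset\C$ there is $C_K$ such that
\begin{equation}\label{loj}
d(\lambda)^\kappa\le C_K\max_{\rho\in J}\dist\bigl(\lambda,\spec T(b_\rho)\bigr),\qquad\lambda\in K.
\end{equation}
\end{prop}

\begin{proof}
Put $d=d(\lambda)$, and note that $d\le t$. The set $A$ indexing the $r$ smallest roots is constant on $D(\lambda,d)$, so it is $0$-inner there. It is also a union of classes. Let $i\in A$, and let $\zeta_j(\lambda)=z_{r+1}(\lambda)$. By \eqref{key3} with $\eps=d/4$,
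\[
\log\rho-\log|\zeta_i(\lambda)|\ge\tfrac13\log|\zeta_j(\lambda)/\zeta_i(\lambda)|\ge c\,d^\kappa t^{1/m_i-1}.
\]
By \eqref{puiseux}, it follows that $|\zeta_i|<\rho$ on $D(\lambda,c'd^\kappa)$ for a small fixed $c'\le1/4$. In the same way, the branches outside $A$ have modulus greater than $\rho$ on this disc. Now \eqref{gap} gives \eqref{margin}.

If this $\rho$ exceeds $\rho_h$, then $|z_{r+1}|>\rho_h$ on the same disc. Also $|z_r|<\rho_h$ there, since each point off $\Lambda$ is excluded by some radius in $J$. So \eqref{margin} holds for $\rho_h$ as well. The case $\rho<\rho_l$ is symmetric. This proves \eqref{loj} for $d(\lambda)\le d_0$. On the compact set $K\cap\{d\ge d_0\}$, the maximum in \eqref{loj} is continuous and positive, which completes the proof.
\end{proof}

Rouch\'e's theorem gives $d_H(\spec T(a),\spec T(\tilde a))\le\|a-\tilde a\|_\infty$ for continuous symbols; compare \cite[Proposition 2.5]{BC}. In particular, $\rho\mapsto\spec T(b_\rho)$ is Lipschitz on $J$. So if $R$ is a partition of $J$ with granularity $\Delta_\rho$ and $\delta\le1$, then \eqref{loj} yields
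\begin{equation}\label{incl}
d(\lambda)\le C(\Delta_\rho+\delta)^{1/\kappa}\qquad\text{for all }\lambda\in\Lambda(R,\delta).
\end{equation}

The polygon $\Pi$ need not contain $\Lambda$, so we must also show that it comes close to every point of $\Lambda$.

\begin{prop}\label{inner}
For small $\Delta_v$, every point of $\Lambda$ lies within $C\Delta_v^{2/\kappa}$ of $X:=\bigcap_{\rho\in J}\spec T(b_\rho^D)$.
\end{prop}

\begin{proof}
Fix an annulus $\mathcal A=\{\rho_-\le|z|\le\rho_+\}$, with $0<\rho_-<\rho_l$ and $\rho_+>\rho_h$, whose interior contains $b^{-1}((\Lambda)_3)$. Define $\Psi(\rho e^{\ii v}):=b_\rho^D(e^{\ii v})$ on $\mathcal A$. The error bounds for linear interpolation give $|\Psi-b|\le\delta:=C_0\Delta_v^2$. They also show that $\Psi-b$ is Lipschitz, and that its differential at almost every $z$ has norm at most
\[
C\Delta_v\max\bigl\{|b'(z')|+|b''(z')|:\ |z'|=|z|,\ |z'-z|\le\rho_+\Delta_v\bigr\}.
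\]

Let $M$ be a large constant, and suppose that $b(z)$ is at distance at least $M\Delta_v^2$ from all critical values. Then the distance $y$ from $z$ to the critical points is at least $c\sqrt M\Delta_v\ge2\rho_+\Delta_v$. Factoring $b'$, we get $|b'(z')|+|b''(z')|\le C|b'(z)|/y$ for the points $z'$ above. The differential of $\Psi-b$ therefore has norm at most $CM^{-1/2}|b'(z)|\le\frac12|b'(z)|$.

Put $\eps:=M\Delta_v^{2/\kappa}\ge M\Delta_v^2$, and let $\Delta_v$ be small. Since $\Lambda$ is connected and not a single point, each of its points is within $8\eps$ of some $\lambda\in\Lambda$ with $\dist(\lambda,\mathcal F)\ge4\eps$. It suffices to show that $D(\lambda,\eps)$ meets $X$ for every such $\lambda$.

The disc $D(\lambda,4\eps)$ contains no critical value. Hence on $D(\lambda,2\eps)$ the function $\Psi(\zeta_i(x))-x$ is bounded by $\delta$ and has Lipschitz constant at most $1/2$. For large $M$ we have $\delta<\eps$. By the contraction principle, for $\lambda'\in D(\lambda,\eps)$ the equation $\Psi(\zeta_i(x))=\lambda'$ has a unique solution $x_i(\lambda')$ in $D(\lambda,2\eps)$. This solution is continuous in $\lambda'$ and lies within $\delta$ of $\lambda'$.

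Any solution of $\Psi(z)=\lambda'$ has $|b(z)-\lambda'|\le\delta$. So the solutions are exactly the $p$ distinct points $\zeta_i(x_i(\lambda'))$, and each has local degree $+1$. On $|z|=\rho_-$ the winding number of $\Psi-\lambda'$ is $-r$. Thus, for $\rho\in J$ and $\lambda'\notin b_\rho^D(\T)$,
\[
\wind(b_\rho^D-\lambda')=\#\{i:|\zeta_i(x_i(\lambda'))|<\rho\}-r.
\]

Suppose that $D(\lambda,\eps)$ misses $X$. Then the $r$-th and $(r+1)$-th smallest of the numbers $|\zeta_i(x_i(\lambda'))|$ differ throughout this disc. The set $A$ indexing the $r$ smallest is therefore constant, and it is $\delta$-inner. For large $M$, \eqref{key3} gives $|\zeta_i(\lambda)|<|\zeta_j(\lambda)|$ whenever $i\in A$ and $j\notin A$ lie in different classes.

If $A$ split one class, it would split two, because $q$ divides $r$. Each of these two classes would then have smaller modulus at $\lambda$ than the other. So $A$ is a union of classes, and the strict inequality holds for all $i\in A$, $j\notin A$. This contradicts $\lambda\in\Lambda$.
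\end{proof}

The two inclusions together give our main result.

\begin{theorem}\label{main}
Let $b$ have degree $p$, and let $\kappa\le\max\{1,p-2\}$ be given by \eqref{kappa}. There are $C,\Delta_0>0$ such that, for all partitions of $J$ and all partitions of $[0,2\pi]$ with $\Delta_v\le\Delta_0$, the polygon $\Pi$ is nonempty and
\[
d_H\bigl(\Pi,\Lambda(b)\bigr)+d_H\bigl(\Lambda^{sup},\Lambda(b)\bigr)\le C(\Delta_\rho+\Delta_v^2)^{1/\kappa}.
\]
For the exact spectra, $d_H\bigl(\bigcap_j\spec T(b_{\rho_j}),\Lambda(b)\bigr)\le C\Delta_\rho^{1/\kappa}$.
\end{theorem}

\begin{proof}
Let $R=\{\rho_0,\dots,\rho_n\}$. Since $\|b_\rho-b_\rho^D\|_\infty\le C\Delta_v^2$ for $\rho\in J$, we have
\[
X\subset\Pi\subset\Lambda^{sup}\subset\Lambda(R,C\Delta_v^2).
\]
Now apply \eqref{incl} and Proposition \ref{inner}. The last claim follows from $\Lambda\subset\Lambda(R,0)$ and \eqref{incl}.
\end{proof}

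\begin{corollary}\label{generic}
Fix $r$ and $s$. For all $(b_{-r},\dots,b_s)\in\C^{p+1}$ outside a closed null set, both errors are $O(\Delta_\rho+\Delta_v^2)$.
\end{corollary}

\begin{proof}
If $\kappa>1$, then $f(\zeta)=f'(\zeta)=0$ for some $\omega\in\T\setminus\{1\}$ and $\zeta\ne0$. For fixed $(\omega,\zeta)$ these two complex linear conditions on $b$ are independent, as the coefficients of $b_1$ and $b_{-1}$ show. The symbols with $\kappa>1$ therefore lie in a semialgebraic set of real dimension at most $2(p-1)+3<2(p+1)$. Its closure has the same dimension \cite[Section 2.8]{BCR}.
\end{proof}

\subsection{Choosing the radii}

Short gaps $I(\lambda)$ caused by a contact are located near the radius of that contact. Grading the sample towards these finitely many radii gives a better rate.

\begin{theorem}\label{best}
For every $b$ and all small $\eps$ there is a set $R$ with $\Lambda\subset\Lambda(R,c\eps^\kappa)\subset(\Lambda)_\eps$, and
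\[
\#R\le C\begin{cases}\eps^{-1},&\kappa<2,\\ \eps^{-1}\log(1/\eps),&\kappa=2,\\ \eps^{1-\kappa},&\kappa>2.\end{cases}
\]
Consequently $E_n(b)$ is $O(n^{-1})$, $O(n^{-1}\log n)$ and $O(n^{-1/(\kappa-1)})$ in the three cases.
\end{theorem}

\begin{proof}
By \eqref{incl} there is a fixed finite set $R_0$ with $\Lambda(R_0,\delta)\subset(\Lambda)_{d_0}$ for all small $\delta$. By \eqref{margin}, it suffices to add radii whose logarithms meet the middle third of $I(\lambda)$ whenever $\eps<d(\lambda)\le d_0$. All these gaps lie in a fixed bounded interval $W$.

Apply Proposition \ref{key}, with radius $\eps/4$ and $\delta=0$, to the two branches that give the endpoints of $I(\lambda)$. We obtain
\[
|I(\lambda)|\ge c\eps y^a,\qquad y:=t^{1/m},\quad a:=m(k-2)+1\in\mathbb Z .
\]
The gaps with $a\le0$ are handled by $O(1/\eps)$ equidistant points of $W$.

If $a\ge1$, then $k\ge2$ and both branches have multiplicity $m$. By \eqref{puiseux}, every $x\in I(\lambda)$ satisfies $|x-x_0|\le Cy$, where $x_0:=\log|z_r(\lambda_0)|$. Also $y\ge y_0$, where $y_0:=\eps^{1/m}$ if $k\le\kappa$, and $y_0:=c\eps^{(p-4)/(p-3)}$ if $k>\kappa$, by \eqref{key2}. Hence the measure
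\[
\frac{dx}{\eps\,(y_0+|x-x_0|)^a}\quad\text{on }W
\]
gives the middle third of $I(\lambda)$ mass at least a fixed $c_2>0$. Points that divide $W$ into pieces of mass at most $c_2/2$ meet all these middle thirds.

It remains to bound the total mass. If $k\le\kappa$ and $a=1$, then $k=2$ and the mass is $O(\eps^{-1}\log(1/\eps))$. If $k\le\kappa$ and $a\ge2$, it is $O(\eps^{-1}y_0^{1-a})=O(\eps^{1-k})$. If $k>\kappa$, then $a=p-2$ and it is
\[
O(\eps^{-1}y_0^{3-p})=O(\eps^{3-p})=O(\eps^{1-\kappa}).
\]
Only finitely many triples $(\lambda_0,k,m)$ occur, and we take the union of the corresponding sets of radii.
\end{proof}

\section{Sharpness and examples}\label{sharp}

Unless a single radius already gives the exact answer, no choice of radii beats the order $1/n$.

\begin{prop}\label{dich}
If $|z_r|$ has a constant value $\rho_*$ on $\Lambda$, then $\Lambda=\spec T(b_{\rho_*})$. Otherwise $E_n(b)\ge c/n$.
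\end{prop}

\begin{proof}
The functions $\log|z_r|$ and $-\log|z_{r+1}|$ are continuous, tend to $-\infty$ at infinity, and are not constant on any open set. Off $\Lambda$ and the critical values they are locally maxima of harmonic functions, so they are subharmonic on $\C\setminus\Lambda$. In the first case, the maximum principle gives $|z_r|<\rho_*<|z_{r+1}|$ off $\Lambda$, and \eqref{gap} applies.

In the second case $|z_r|$ takes infinitely many values on the connected set $\Lambda$. So it is nonconstant on some compact subarc $\Gamma$ that contains no critical value and near which $\Lambda$ is a single analytic arc. Given $n$ radii, choose a point of $\Gamma$ where $|z_r|$ is at distance at least $c/n$ from all of them. The functions $|z_r|$ and $|z_{r+1}|$ are Lipschitz near $\Gamma$. Moving a distance $c'/n$ along the normal, with $c'$ small, we reach $\lambda\in\Lambda(R,0)$ with $d(\lambda)=c'/n$.
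\end{proof}

\begin{example}
For $b(z)=z^{-1}+z^2$ we have $\kappa=1$. The points $0$ and $3\cdot2^{-2/3}$ belong to $\Lambda$, with $|z_1|=1$ and $|z_1|=2^{-1/3}$ respectively. So both equidistant and optimal radii give an error of exact order $1/n$. For $b(z)=z^{-4}+z$ we have $N=2$, so again $\kappa=1$. This proves the bound $O(1/n)$ that was tested numerically for this symbol in \cite[Section 4.2]{BC}.
\end{example}

Call a contact \emph{plain} if its two roots are simple and $b-\lambda_0$ has no other root of the same modulus.

\begin{theorem}\label{lower}
Suppose that $b$ has a plain contact of order $k\ge2$. Then the following hold for large $n$ and small $\delta$.
\begin{enumerate}
\item[(a)] If $R$ divides $J$ into $n$ equal parts, then $d_H(\Lambda(R,0),\Lambda)\ge cn^{-1/k}$. The same bound holds for $\Lambda^{sup}$, and for $\Pi$ when $\Delta_v$ is small enough in terms of $n$.
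\item[(b)] For every $R$, $d_H(\Lambda(R,\delta),\Lambda)\ge c\delta^{1/k}$.
\item[(c)] $E_n(b)\ge cn^{-1}\log n$ if $k=2$, and $E_n(b)\ge cn^{-1/(k-1)}$ if $k\ge3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Near $\lambda_0$ the two roots of the contact continue holomorphically to branches $\zeta_1,\zeta_2$, which are $z_r,z_{r+1}$ in some order. Since $f(\zeta_1)=b(\omega\zeta_1)-b(\zeta_2)$, the function $\log(\zeta_2/(\omega\zeta_1))$ has a zero of order exactly $k$ at $\lambda_0$. Choose a conformal coordinate $u$ in which it equals $\pm\ii u^k$. Locally, $\Lambda=\{\im u^k=0\}$ and $|I(\lambda)|=|\im u^k|$. The function $g:=\log|\zeta_1|$ has nonzero gradient. Rotating $u$ by $\pi/k$ if necessary, we may assume that its derivative along the real axis is nonzero at $0$.

Fix a small $x_1>0$, and let $\lambda_x$ be the point $u=x+\ii\eps$, for $k\eps\le x\le x_1$. Then $g(\lambda_x)$ is an endpoint of $I(\lambda_x)$, and
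\[
d(\lambda_x)\ge c_3\eps,\qquad|I(\lambda_x)|\le C\eps x^{k-1},\qquad|g(\lambda_x)-g(\lambda_{x'})|\asymp|x-x'|.
\]

(a) Take $\eps=cn^{-1/k}$ with $c$ small, and let $x$ run over $[k\eps,2k\eps]$. The intervals $[|z_r|,|z_{r+1}|]$ have length less than $\Delta_\rho/4$, while the endpoint $|\zeta_1|$ moves a distance $\asymp\eps\gg\Delta_\rho$. So one of these intervals contains no point of $R$. This remains true after a small change of $\lambda$, so we can also avoid all the curves $b_{\rho_j}(\T)$. Each curve then has nonzero winding number about $\lambda$. Hence $\lambda\in\Lambda(R,0)\subset\Lambda^{sup}$, and $\lambda\in\Pi$ for small $\Delta_v$.

(b) Let $\lambda=\lambda_{k\eps}$. If $\log\rho\notin I(\lambda)$, then $\lambda\in\spec T(b_\rho)$. Otherwise the point $b(\rho\zeta_1/|\zeta_1|)\in\spec T(b_\rho)$ is within $C\eps^k$ of $\lambda$. Choose $\eps$ with $C\eps^k=\delta$.

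(c) Suppose that $d_H(\Lambda(R,0),\Lambda)<c_3\eps$. Then each $I(\lambda_x)$ contains $\log\rho$ for some $\rho\in R$. If one radius serves both $x$ and $x'<x$, then $x-x'\le C\eps x^{k-1}\le x/2$ for small $\eps$. So the set served by one radius has bounded mass for the measure $dx/(\eps x^{k-1})$, and
\[
\#R\ge\frac c\eps\int_{k\eps}^{x_1}\frac{dx}{x^{k-1}}.
\]
The right side is $\asymp\eps^{-1}\log(1/\eps)$ for $k=2$ and $\asymp\eps^{1-k}$ for $k\ge3$. Solving for $\eps$ gives (c).
\end{proof}

\begin{example}\label{cross}
The main test symbol of \cite{BC}, taken from \cite{BGGK}, factors as
\[
b(z)=-2z^{-1}+4(1-\ii)+7\ii z-3(1+\ii)z^2+z^3=z^{-1}(z-1)(z-\ii)(z-1-\ii)^2 .
\]
We have $b(\ii z)-b(z)=-(1+\ii)z^{-1}(z-1)^2(z^2-4z-2)$. So $1,\ii$ is a plain contact of order $2$ at $\lambda_0=0$, and $\kappa=2$. Equidistant radii give an error of exact order $n^{-1/2}$, and $E_n(b)\asymp n^{-1}\log n$. In particular, no sampling strategy reaches the order $1/n$ for this symbol.

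The same behavior occurs on an open set of \emph{real} coefficients. The symbol $e^{-3\pi\ii/4}b(e^{\pi\ii/4}z)$ has real coefficients and a plain contact $e^{\mp\pi\ii/4}$ of order $2$. For any symbol with real coefficients, written as $G(u)$ with $z=e^u$, we have
\[
G(u+x)-G(\bar u+x)=2\ii\sum_{l\ge0}\im G^{(l)}(u)\,x^l/l! .
\]
So the contact is described by $\im G=\im G'=0$ and $G'\im G''\ne0$. The Jacobian of $(\im G,\im G')$ there is $-G'\im G''\neq0$. By the implicit function theorem, the plain contact persists under small real changes of the five coefficients.
\end{example}

It remains to find plain contacts of order $p-2$ in every degree. For $\omega$ near $1$, the map $b\mapsto b(\omega z)-b(z)$ resembles a forward difference, which suggests using the Bernoulli polynomials $B_l$. Put
\[
S_l(w):=\frac{B_{l+1}(w)-B_{l+1}(0)}{l+1}.
\]
We use the following classical facts for $l\ge1$; see \cite[Chapter 23]{AS}:
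\[
S_l(w+1)-S_l(w)=w^l,\qquad S_l(1-w)=(-1)^{l+1}S_l(w),\qquad S_l'=B_l=lS_{l-1}+B_l(0).
\]
For $l\ge2$, $B_l(0)=0$ exactly when $l$ is odd. We have $S_lS_{l+2}\le0$ on $[0,1]$, and $S_l$ has no zero in $(0,1)$ when $l$ is odd. We also use the theorem of Brillhart and Dilcher that Bernoulli polynomials have no multiple zeros \cite{Br,D}.

\begin{theorem}\label{bernoulli}
For every $p\ge4$ there is a symbol of degree $p$ with a plain contact of order $p-2$. For this symbol $\kappa=p-2$, the exponent in Theorem \ref{main} cannot be increased, and the bound for $E_n(b)$ in Theorem \ref{best} has the exact order.
\end{theorem}

\begin{proof}
The second sentence follows from the first and Theorem \ref{lower}. We construct the symbol in three steps.

\emph{Step 1: common zeros.} For $l\ge1$, the polynomials $S_l$ and $S_{l+2}$ have no common real zero outside $[0,1]$. By symmetry it suffices to consider $x=y+n$ with $y\in(0,1]$ and an integer $n\ge1$. The difference equation gives $S_l(x)>S_l(y)$ and $S_{l+2}(x)>S_{l+2}(y)$, and one of the two right sides is nonnegative.

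Let $Z$ be the set of common real zeros of $S_{p-2}$ and $S_{p-1}$ other than $0$ and $1$. This set, which may be empty, misses $[0,1]$ and consists of pairs $x,1-x$. For $x\in Z$ we have $S_p(x)\ne0$. We also have $S_{p-2}'(x)\ne0$. For even $p$ this holds because $S_{p-2}=B_{p-1}/(p-1)$. For odd $p$ it holds because $S_{p-2}'=(p-2)S_{p-3}$ and $S_{p-1}(x)=0$.

\emph{Step 2: a model polynomial.} Let $P:=S_{p-2}+\eta S_{p-1}$, where $\eta=(1+\ii)\eta_0$ and $\eta_0>0$ is small. It has degree $p$, and its set of real zeros is $\{0,1\}\cup Z$. These zeros are simple, by Step 1 and because $P'(0)=P'(1)=B_{p-2}(0)+\eta B_{p-1}(0)\ne0$. Let $n_+$ and $n_-$ count the zeros of $P$ in the open upper and lower half-planes. We claim that $n_+\ne n_-$. For odd $p$ this is clear, since $n_++n_-$ is odd.

For even $p$ put $S:=S_{p-1}$, so that $(p-1)P=S'+(p-1)\eta S$. As $\eta_0\to0$, one zero is asymptotic to $-p/((p-1)\eta)$ and lies in the upper half-plane. The others tend to the simple zeros of $S'=B_{p-1}$. The nonreal ones among these come in conjugate pairs. A real zero $x$ of $S'$ stays fixed if $S(x)=0$, and otherwise moves to
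\[
x-(p-1)\eta S(x)/S''(x)+O(\eta_0^2).
\]
So it moves up at a local maximum of $|S|$ and down at a positive local minimum. Between consecutive real zeros of $S$ the maxima outnumber the minima by one, and on the two unbounded intervals their numbers agree. Hence $n_+>n_-$.

\emph{Step 3: the symbol.} Put
\[
r:=1+n_++\tfrac12\#Z,\qquad s:=1+n_-+\tfrac12\#Z,\qquad\sigma:=\tfrac12(s-r).
\]
Then $r+s=p$ and $\sigma\ne0$. For small $\theta>0$ let $Y:=(2/\theta)\sin(\theta w/2)$, and define $c_n$ and $b$ by
\[
F(w):=e^{\ii\sigma\theta w}\Bigl(\frac{Y^{p-1}\cos(\theta w/2)}{p-1}+\eta\frac{Y^p}{p}\Bigr)=\sum_{n=-r}^sc_ne^{\ii n\theta w},
\qquad b(z):=\sum_{n\ne0}\frac{\ii n\theta\,c_n}{e^{\ii n\theta}-1}(z^n-1).
\]
The function $P_\theta(w):=b(e^{\ii\theta w})$ satisfies
\begin{equation}\label{forward}
P_\theta(w+1)-P_\theta(w)=F'(w),\qquad P_\theta(0)=P_\theta(1)=0.
\end{equation}
The generating function of the Bernoulli polynomials gives
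\[
P_\theta(w)=\sum_{l\ge p-1}\frac{F^{(l)}(0)}{l!}\bigl(B_l(w)-B_l(0)\bigr).
\]
Here $|F^{(l)}(0)|\le Cp^l\theta^{l-p}$, and $B_l(w)/l!$ is bounded, locally uniformly in $w$. So the terms with $l\ge p+2$ contribute $O(\theta^2)$. Computing the other three terms, we get, locally uniformly,
\[
P_\theta=P+\ii\sigma\theta\Bigl(\frac p{p-1}S_{p-1}+\eta\frac{p+1}pS_p\Bigr)+O(\theta^2).
\]

Thus $P_\theta$ has $p$ zeros near those of $P$. Under $z=e^{\ii\theta w}$ they give $p$ nonzero roots of $b$. So $b_{-r}b_s\ne0$, and $b$ has no other roots. The zero near $x\in Z$ has imaginary part
\[
-\sigma\theta\,\frac{p+1}{p}\Bigl(\eta_0\frac{S_p(x)}{S_{p-2}'(x)}+O(\eta_0^2)\Bigr)+O(\theta^2).
\]
The quotient $S_p(x)/S'_{p-2}(x)$ is nonzero and changes sign under $x\mapsto1-x$. Choosing first $\eta_0$ and then $\theta$ small, we find that half of these zeros lie in each open half-plane.

Therefore $b$ has $r-1$ roots inside $\T$, $s-1$ roots outside $\T$, and the simple roots $1$ and $e^{\ii\theta}$. In particular $0\in\Lambda(b)$. Since $F'$ vanishes to order exactly $p-2$ at $0$, \eqref{forward} shows that $1,e^{\ii\theta}$ is a plain contact of order $p-2$.
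\end{proof}

\section{Conclusion}\label{concl}

The geometric method converges at a H\"older rate for every banded symbol, and with error $O(\Delta_\rho+\Delta_v^2)$ for generic complex coefficients. Among symbols of degree $p\ge3$, the worst exponent is exactly $1/(p-2)$. Optimal radii improve the worst-case error to $n^{-1}\log n$ for $p=4$ and to $n^{-1/(p-3)}$ for $p\ge5$, and no further.

For an individual symbol with $\kappa>1$, our lower bounds match the upper bounds when $\kappa$ is the order of a plain contact. We have not determined the exact exponent in the remaining cases. Nor have we estimated how the constants depend on the coefficients, so the a posteriori bound of \cite{BC} is still needed to certify a particular computation.

\end{document}
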